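\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Complexity of Minimizing the Tree-Width of Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tree-width of a Boolean function is the smallest tree-width of a polynomial having the function as its sign. It is also the smallest tree-width of a Bayesian network classifier computing the function. We study how hard it is to find. For a function of $n$ variables given as a positive quadratic threshold function, it is $\Sigma_2^p$-complete to decide whether the tree-width is at most 1, that is, whether a Tree Augmented Naive Bayes classifier makes the same decisions. The problem remains $\Sigma_2^p$-hard if the tree-width is promised to be either at most 1 or linear in $n$. For a function given by its truth table of length $N$, we compute the tree-width in time $N^{O(\log\log N)}$ and approximate it within $\varepsilon n$ in time $N^{O(\log(1/\varepsilon))}$. We also reduce satisfiability with $m$ variables to distinguishing tree-width 1 from tree-width $n^{1-\gamma}$ on truth tables with only $n=O(m/\log m)$ variables.
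\end{abstract}

\section{Introduction}

The \emph{interaction graph} of a multilinear polynomial joins two variables if they occur in a common term, and the tree-width of the polynomial is the tree-width of this graph. Polynomials of bounded tree-width go back to Makowsky and Meer~\cite{MM}. Chubarian, Joyce and Tur\'an~\cite{CJT} introduced the corresponding complexity measure for Boolean functions: $\tw(f)$ is the smallest tree-width of a real polynomial $p$ with $f=\sgn(p)$. Here $\sgn$ is 1 on nonnegative numbers and 0 on negative ones.

A function has many such \emph{polynomial threshold function (PTF) representations}, and their graphs can be quite different. For example,
\begin{equation}\label{eq:ex}
4(x_2-x_3)+2x_1x_2-x_1-x_2 \qquad\text{and}\qquad 4(x_2-x_3)+2x_1x_3-x_1-x_3
\end{equation}
have the same sign on $\{0,1\}^3$. No linear polynomial has this sign, as $000$ and $111$ are accepted while $100$ and $011$ are rejected. Thus some interaction is needed, but no particular one is.

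The measure has a direct meaning for \emph{Bayesian network classifiers (BNC)}. Functions of tree-width 0 are those computed by Naive Bayes classifiers, and functions of tree-width at most 1 are those computed by \emph{Tree Augmented Naive Bayes classifiers (TAN)}~\cite{FGG}. In general $\tw(f)$ is the least tree-width of a BNC computing $f$ (see Sect.~\ref{sub:bnc}). A representation of small tree-width can be compiled into a small approximate ordered binary decision diagram (OBDD), which serves as an explanation of the classifier~\cite{CT,CJT}. In those results the representation is given. We consider the preceding step, which does not seem to have been studied:
\begin{quote}
\emph{Given a classifier, how hard is it to find a representation of small tree-width which makes the same decisions?}
\end{quote}

\medskip
{\bf Minimization from a Polynomial} Suppose first that the classifier is a quadratic threshold function (QTF), such as a logistic regression model with pairwise interactions. Fitting a TAN to a \emph{distribution} is a maximum spanning tree problem~\cite{CL,FGG}, and hardness begins at tree-width 2~\cite{Srebro}. Deciding whether a \emph{function} has tree-width 0 is in coNP by Helly's theorem, and it is coNP-complete for functions given in disjunctive normal form~\cite{HM}.

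In Sect.~\ref{sec:sigma} we show that tree-width 1 lies one level higher: the problem is $\Sigma_2^p$-complete. Moreover, it is $\Sigma_2^p$-hard to distinguish $\tw(f)\le 1$ from $\tw(f)>\varepsilon n$, for an absolute constant $\varepsilon>0$. As $\tw(f)<n$ always holds, this gap is the largest possible up to a constant factor. So no polynomial time algorithm with an NP oracle achieves approximation ratio $o(n)$, unless the polynomial hierarchy collapses. The hard functions are monotone, and the result also holds for the positive representations introduced in~\cite{CJT}. The closest earlier results are those of Umans on minimizing disjunctive normal forms~\cite{Umans1,Umans2}, where the idea of using expansion to create a gap for a $\Sigma_2^p$ problem originates.

\medskip
{\bf Minimization from the Truth Table} Suppose now that all $N=2^n$ values of the function are given. Then the smallest degree of a representation can be found in polynomial time by linear programming. A smallest OBDD can also be found in polynomial time~\cite{FS}. In Sect.~\ref{sec:table} we compute $\tw(f)$ in time $N^{O(\log\log N)}$, and give a polynomial time approximation scheme with additive error $\varepsilon n$.

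We then show that a polynomial time algorithm distinguishing tree-width 1 from tree-width $n^{1-\gamma}$ would solve satisfiability in time $2^{O(m/\log m)}$. Here the formulas have $m$ variables and up to $m^{3/2}$ clauses, whose length may be a small power of $m$. Reductions of this scale were given for exact minimization by Ilango~\cite{Ila20,Ila21}, for circuits computing partial functions and for formulas, and by Glinskih and Riazanov~\cite{GR}, for branching programs computing partial functions. Our reduction produces total functions and an almost linear gap. The Exponential Time Hypothesis~\cite{IPZ} would turn it into a matching $N^{\Omega(\log\log N)}$ lower bound. Recent work replaces that hypothesis by weaker ones~\cite{SH}. We do not assume it, and state the result as a reduction.

\medskip
{\bf Forcing Interactions} Both reductions generalize example (\ref{eq:ex}). In Sect.~\ref{sec:rect} we construct functions which require some interaction between $A$ and $B$, for each pair $(A,B)$ in a prescribed family, and leave the choice of the interactions free. One consequence is that a function can have $n^{\Omega(n)}$ minimal interaction graphs which are forests. In~\cite{CJT} a learned model is evaluated by comparing its terms with those of a ground truth TAN. Our construction shows that such a ground truth can be very far from being determined by the decisions of the classifier.

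\section{Preliminaries}

In this section we fix terminology and collect the facts used about tree-decompositions, classifiers and linear equations. Logarithms are to base 2.

\subsection{Boolean functions}

A polynomial $p$ \emph{represents} $f:\{0,1\}^n\to\{0,1\}$ if $f=\sgn(p)$. It is \emph{positive} if its constant term is at most 0 and its other coefficients are nonnegative. A function with a positive representation is monotone. For monotone $f$ let $\tw^+(f)$ be the smallest tree-width of a positive representation. Clearly $\tw(f)\le\tw^+(f)$, and the two can be as far apart as $1$ and $\Omega(n)$ if only quadratic positive representations are allowed~\cite{CJT}.

A graph on the variables \emph{supports} $f$ if it contains the interaction graph of some representation of $f$. Given a set of allowed terms, a representation exists iff the inequalities
\begin{equation}\label{eq:lp}
p(x)\ge 0 \ \text{ for } f(x)=1, \qquad\qquad p(x)\le -1 \ \text{ for } f(x)=0
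\end{equation}
have a solution. These are linear in the coefficients of $p$. Positivity only adds sign constraints.

\subsection{Widths}

A \emph{tree-decomposition} of a graph is a tree whose nodes carry sets of vertices, called \emph{bags}. Every vertex and every edge lies in some bag, and the bags containing any given vertex form a subtree. Its width is the largest bag size minus one, and the tree-width is the smallest possible width. Every clique is contained in a bag. A graph with $\nu$ vertices and tree-width $k$ has at most $k\nu$ edges and contains no $K_{k+1,k+1}$. It has a tree-decomposition with $\nu-k$ bags of size $k+1$, in which adjacent bags share $k$ vertices~\cite{Bod}. The next two lemmas are standard separator arguments.

\begin{lemma}\label{lem:sep}
Let $G$ have tree-width $k$, let $X$ be a set of vertices and let $c$ be a positive integer. There is a set $S$ of at most $c(k+1)$ vertices such that every component of $G-S$ contains at most $|X|/c$ vertices of $X$.
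\end{lemma}
\begin{proof}
Root an optimal decomposition. As long as possible, take a lowest node whose subtree contains more than $|X|/c$ remaining vertices of $X$, add its bag to $S$, and delete all vertices occurring in the subtree. There are at most $c$ rounds. A component of $G-S$ is either never deleted, or is deleted in one round and lies below one child of the chosen node. In both cases it satisfies the bound.
\end{proof}

\begin{lemma}\label{lem:coarse}
Let $G$ have $\nu$ vertices and tree-width $k$, and let $g$ be a positive integer. Then $G$ has a tree-decomposition with $\ell\le 2\nu/g+1$ bags, each of size at most $k+2g-1$. Adjacent bags have a symmetric difference of size at most $4g$, and the sum of the bag sizes is at most $\nu+\ell(k+1)$.
\end{lemma}
\begin{proof}
Root the decomposition from~\cite{Bod}, and duplicate bags so that every node has at most two children. At most $2\nu$ nodes result. Repeatedly cut off a lowest subtree having at least $g$ nodes. Each piece has between $g$ and $2g-1$ nodes, except for a last piece which may be smaller. Contract each piece, taking the union of its bags.

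A new bag has at most $2g-2$ vertices outside any one of the old bags it contains. This gives the bounds on sizes and symmetric differences. Adjacent new bags intersect in the intersection of two old bags, so in at most $k+1$ vertices. Finally, the sum of the bag sizes is $\nu$ plus the sum of the sizes of these intersections.
\end{proof}

\subsection{Bayesian Network Classifiers}\label{sub:bnc}

A BNC is a Bayesian network on a binary class variable $C$ and binary inputs $X_1,\dots,X_n$, in which $C$ is a parent of every input. We assume non-zero conditional probabilities. It outputs 1 on $x$ iff $P(C=1\mid x)\ge P(C=0\mid x)$. Its tree-width is that of the moral graph on the inputs, which joins every input to its parents and any two parents of an input. In a TAN each input has at most one parent besides $C$. The following is a form of the correspondence described in~\cite{VBL}.

\begin{prop}
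The smallest tree-width of a BNC computing $f$ is $\tw(f)$. Some TAN computes $f$ iff $\tw(f)\le1$.
\end{prop}
\begin{proof}
The log-odds of a BNC is a polynomial whose interaction graph is contained in the moral graph~\cite[Sect.~3]{CJT}. Conversely, let $p$ have tree-width $k$. Extend its interaction graph to a chordal graph of tree-width $k$, and orient this acyclically so that the parents of each vertex form a clique. The moral graph is then the chordal graph itself, and for $k\le1$ each vertex has at most one parent. Let $\Gamma=\sum_x e^{p(x)}$. The distribution $e^{p(x)}/\Gamma$ factorizes along this orientation~\cite{KF}, and so does the uniform distribution. Use them for $C=1$ and $C=0$, respectively, with prior odds $\Gamma/2^n$. The log-odds is $p$.
\end{proof}

\subsection{Linear Systems}

A \emph{linear system} is a set of linear equations with integer coefficients in Boolean variables. It \emph{defines} the projection of its solution set to some of the variables, and the other variables are called \emph{auxiliary}. Systems can be composed by identifying variables. Part b) below is the square root saving familiar from the synthesis of threshold circuits~\cite{Lup}.

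\begin{lemma}\label{lem:lin}
The following relations are defined by linear systems constructible in polynomial time.

a) The input-output relation of a Boolean circuit of size $T$, with $O(T)$ auxiliary variables.

b) The relation between a binary index and the corresponding entry of a given table with $K$ entries of $\ell$ bits, with $O(\ell\sqrt K)$ auxiliary variables.

c) The relation between a list of at most $b$ elements of $\{1,\dots,K\}$, written in binary, and the characteristic vector of the set listed, with $(b\log K)^{O(1)}$ auxiliary variables.
\end{lemma}
\begin{proof}
For \emph{a)}, the equation $x+y+2z-w=2$ has a solution $w\in\{0,1\}$ iff $z=\neg(x\wedge y)$.

For \emph{b)}, pad $K$ to a power of 4 and arrange the table as a square. The equations $\sum_i e_i=1$ and $\sum_i i\,e_i=(\text{row index})$ define the unit vector $e$ of the row. Each of the $\ell\sqrt K$ bits in that row is a linear form in $e$. A circuit of size $O(\ell\sqrt K)$ selects the column.

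For \emph{c)}, a circuit removes repetitions and computes in binary the power sums $\sigma_0,\dots,\sigma_b$ of the listed elements. Require $\sum_v v^je_v=\sigma_j$ for $0\le j\le b$. By Newton's identities the characteristic vector is the only Boolean solution $e$.
\end{proof}

\section{Rectangles and Polynomial Threshold Functions}\label{sec:rect}

In this section we translate a covering problem for bipartite graphs into a problem about representations. The translation is the basis of both reductions.

Let $L$ and $R$ be disjoint sets with at most $s$ elements each. A \emph{rectangle} is a pair $(A,B)$ of nonempty sets $A\subseteq L$, $B\subseteq R$, encoded by the characteristic vector of $A\cup B$. A \emph{hitting graph} for a family $\cR$ of rectangles is a bipartite graph with sides $L,R$ which has an edge between $A$ and $B$ for every $(A,B)\in\cR$.

We would like to switch all variables of $A$ on or off together, and likewise for $B$. This needs two switch variables, and a representation might simply use their product. To prevent this, the switches are drawn from large pools.

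\begin{prop}\label{prop:real}
Let $\cR$ be defined by a linear system with $O(s)$ auxiliary variables. Let $I\subseteq\{1,\dots,s\}$ be a nonempty set containing $|A|$ and $|B|$ for every $(A,B)\in\cR$. In time polynomial in $s$ and the size of the system one can construct a positive QTF $f$ with $\Theta(s)$ variables, as follows. The variables include $L$, $R$ and disjoint \emph{pools} $Z_i,Z_i'$ $(i\in I)$ of $\lceil s/|I|\rceil$ further variables each.

a) For every hitting graph $F$, the function $f$ has a positive quadratic representation whose interaction graph is obtained from $F$ and the isolated pool variables by attaching a new leaf to every vertex, and adding isolated vertices. Thus $\tw^+(f)\le\max(1,\tw(F))$.

b) If $G$ supports $f$, $(A,B)\in\cR$, $z\in Z_{|A|}$ and $z'\in Z'_{|B|}$, then $G$ has an edge between $A\cup\{z\}$ and $B\cup\{z'\}$.
\end{prop}
\begin{proof}
Let $Z=\bigcup_i Z_i$, $Z'=\bigcup_i Z_i'$ and $V=L\cup R\cup Z\cup Z'$. Then $|V|\le6s$. Put $w(z)=i$ for $z\in Z_i\cup Z_i'$. We write $x_v$ for the variable $v\in V$, and introduce a further variable $\xi_v$ for each $v\in V$.

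Impose the system defining $\cR$ on the vector $(1-\xi_v)_{v\in L\cup R}$. Add the equations
\[
\sum_{z\in Z}(1-\xi_z)=1,\qquad \sum_{z\in Z}w(z)(1-\xi_z)=\sum_{u\in L}(1-\xi_u),
\]
and their analogues for $Z'$ and $R$. For each $\xi_v$ and each auxiliary variable, add a new variable and an equation saying that the two sum to 1. Call all variables other than the $x_v$ \emph{context variables}, and let $2K$ be their number. The equations so far imply that the context variables sum to $K$. The sets $\{v:\xi_v=0\}$ arising from their solutions are exactly the sets $A\cup B\cup\{z,z'\}$ as in \emph{b)}.

Next add the equations
\begin{gather}
\sum_{v\in V}x_v\xi_v=0,\label{eq:block}\\
\sum_{u\in L}(x_u+\xi_u)+\sum_{z\in Z}w(z)x_z=|L|,\qquad
\sum_{r\in R}(x_r+\xi_r)+\sum_{z\in Z'}w(z)x_z=|R|.\label{eq:switch}
\end{gather}
Fix a context corresponding to $A,B,z,z'$. By (\ref{eq:block}) we have $x_v=0$ outside $A\cup B\cup\{z,z'\}$. The first equation of (\ref{eq:switch}) becomes $\sum_{u\in A}x_u+|A|x_z=|A|$. So either $x_z=0$ and all of $A$ is 1, in which case we say that $A$ is \emph{on}, or $x_z=1$ and all of $A$ is 0, and $A$ is \emph{off}. The same holds for $B$ and $z'$. The context therefore extends to exactly four solutions $x^{00},x^{01},x^{10},x^{11}$, where the superscripts tell whether $A$ and $B$ are on.

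As a last, redundant equation add the sum of both equations in (\ref{eq:switch}) and the equation saying that the context variables sum to $K$. In it every variable has a positive coefficient and the right hand side is positive.

Write the equations as $\lambda_1=0,\dots,\lambda_J=0$, by subtracting the right hand sides. Let the integer $M$ exceed the sum of the absolute values of the coefficients of each $\lambda_j$, and put $P=\sum_j M^j\lambda_j$. The last non-zero summand determines the sign of such a sum. Hence $P$ vanishes exactly on the solutions, and $|P|\ge1$ elsewhere. For the same reason all linear coefficients of $P$ are at least 1 and its constant term is negative. Its quadratic terms are the $x_v\xi_v$, with positive coefficients.

Define $f$ to be 1 where $P>0$ and 0 where $P<0$. On the solutions let
\[
f(x^{00})=f(x^{11})=1,\qquad f(x^{01})=f(x^{10})=0 .
\]

For \emph{a)} consider
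\[
p_F=(2s^3+1)\,P+2s\sum_{\{u,r\}\in F}x_ux_r-\sum_{v\in L\cup R}x_v .
\]
This polynomial is positive and has the stated interaction graph. Where $P\ne0$ the first summand determines the sign. On the solutions, $p_F(x^{00})=0$, $p_F(x^{10})=-|A|$ and $p_F(x^{01})=-|B|$. As $F$ has an edge between $A$ and $B$, also $p_F(x^{11})\ge2s-|A|-|B|\ge0$. Thus $p_F$ represents $f$. The complete bipartite graph is a hitting graph, so it gives the positive QTF to be constructed.

For \emph{b)} we use the exchange argument of~\cite[Sect.~6]{CJT}. Suppose that $p$ represents $f$ and no term of $p$ meets both $A\cup\{z\}$ and $B\cup\{z'\}$. On the four solutions of a context for $A,B,z,z'$, each term depends on at most one of the superscripts. Hence
\[
0\le p(x^{00})+p(x^{11})=p(x^{01})+p(x^{10})<0,
\]
which is impossible.
\end{proof}

\begin{corollary}
For infinitely many $n$ there is a monotone function of $n$ variables for which $n^{\Omega(n)}$ different forests are inclusion-minimal supporting graphs.
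\end{corollary}
\begin{proof}
Take $|L|=|R|=s$, the rectangles $(\{u\},R)$ for $u\in L$, and $I=\{1,s\}$. The graph of any map $L\to R$ is a hitting forest, and \emph{a)} extends it to a supporting forest. By \emph{b)} every supporting subgraph of that forest retains the whole graph of the map. So the $s^s$ maps lead to different minimal forests.
\end{proof}

\begin{corollary}\label{cor:hit}
If $I=\{1,\dots,b\}$ in Proposition~\ref{prop:real}, then $\cR$ has a hitting graph of tree-width at most $49b^2\,\tw(f)$.
\end{corollary}
\begin{proof}
Let $G$ support $f$ and have tree-width $k=\tw(f)$. If $k\ge s/(2b)$ then the complete bipartite graph will do, so assume $k<s/(2b)$.

Let $W$ be the set of vertices of $L\cup R$ having more than $s/(4b^2)$ neighbors in $V$. As $V$ spans at most $6sk$ edges, $|W|\le48b^2k$. Let $F$ consist of the edges of $G$ between $L$ and $R$, together with all pairs between $L$ and $R$ which meet $W$. Then $\tw(F)\le k+|W|\le 49b^2k$.

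A rectangle $(A,B)\in\cR$ meeting $W$ is hit by $F$. Otherwise $A\cup B$ has at most $s/(2b)$ neighbors in $V$. So each of $Z_{|A|}$ and $Z'_{|B|}$ contains more than $k$ vertices with no neighbor in $A\cup B$. Since $G$ contains no $K_{k+1,k+1}$, we can choose nonadjacent $z,z'$ among them. The edge provided by \emph{b)} must then join $A$ to $B$.
\end{proof}

\section{Minimizing the Tree-Width of a Quadratic Threshold Function}\label{sec:sigma}

In this section the function is given by a positive quadratic polynomial with integer coefficients written in binary.

\begin{theorem}\label{thm:sigma}
a) There is an $\varepsilon>0$ such that it is $\Sigma_2^p$-hard to distinguish positive QTF $f$ of $n$ variables with $\tw^+(f)\le1$ from those with $\tw(f)>\varepsilon n$.

b) For every fixed $k\ge1$, deciding $\tw(f)\le k$ and deciding $\tw^+(f)\le k$ are $\Sigma_2^p$-complete.
\end{theorem}
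\begin{proof}
The hardness in \emph{b)} follows from \emph{a)}, as $n$ can be made large in the reduction below. For membership, a polynomial of tree-width $k$ has $O(2^kn)$ terms. If (\ref{eq:lp}) is solvable with these terms then it has a solution of polynomial bit length. Guess the solution and a tree-decomposition, and check the signs universally.

For \emph{a)} we reduce from the $\Sigma_2^p$-complete problem of deciding $\exists y\,\forall y'\,\varphi(y,y')$, where $\varphi$ is a circuit and $y\in\F_2^m$. Call $y$ \emph{bad} if $\varphi(y,y')$ is false for some $y'$. The idea is to write an encoding of $y$ on the edges of an expander. A representation of small tree-width must cut many of these edges, and enough of the cut edges nearly determine a value of $y$.

\medskip
\emph{The construction.} There are constants $\Delta,c>0$ for which one can construct in polynomial time graphs of maximum degree at most $\Delta$, with any prescribed number of vertices up to a constant factor, in which every set $X$ of at most half of the vertices is left by at least $c|X|$ edges~\cite{HLW}. Take such a graph with $\rho$ vertices, where $\rho$ is a sufficiently large polynomial in $m+|\varphi|$. Let $R$ be its vertex set and $L$ its edge set, and put $s=\Delta\rho$. Denote the endpoints of $u\in L$ by $h(u,0)$ and $h(u,1)$.

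Fix a constant $j$ with $2^{2-j}\Delta<c/(32\Delta)$. Adding dummy variables, we may assume $t=m-j\ge1$. One can construct in polynomial time a multiset of $O(m^2)$ vectors $g\in\F_2^m$ over which the average of $(-1)^{g\cdot y}$ is at most $2^{-j}$ in absolute value, for every $y\ne0$~\cite{AGHP}. Averaging over the orthogonal complement shows that a subspace of codimension $j$ contains at most a $2^{1-j}$ fraction of this multiset. Distribute the multiset cyclically over $L$, and let $g_u$ be the vector given to $u$. This at most doubles the fraction. Hence for every subspace $U$ of codimension $j$,
\begin{equation}\label{eq:span}
|\{u\in L: g_u\in U\}|\le 2^{2-j}\Delta\rho<\frac{c\rho}{32\Delta}.
\end{equation}

Consider elements $u_1,\dots,u_t\in L$ and bits $a_1,\dots,a_t$ such that
\begin{enumerate}
\item the vectors $g_{u_1},\dots,g_{u_t}$ are linearly independent,
\item the vertices $h(u_i,1-a_i)$ are distinct,
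\item all $2^j$ solutions $y$ of the equations $g_{u_i}\cdot y=a_i$ $(1\le i\le t)$ are bad.
\end{enumerate}
Let $\cR$ consist of the rectangles $A=\{u_1,\dots,u_t\}$, $B=\{h(u_i,1-a_i):1\le i\le t\}$ obtained in this way.

To define $\cR$, guess the $u_i$, the $a_i$ and a witness $y'$ for each of the $2^j$ solutions. Look up the vectors and endpoints in a table, check the conditions by a circuit, and form the characteristic vector. By Lemma~\ref{lem:lin} this takes $\sqrt s\,(m+|\varphi|+\log s)^{O(1)}$ auxiliary variables, which is $O(s)$ by the choice of $\rho$. Let $f$ be given by Proposition~\ref{prop:real} with $I=\{t\}$. It has $n=\Theta(\rho)$ variables, and there are two pools $Z,Z'$ of size $s$.

\medskip
\emph{Some $y$ is not bad.} Join every $u\in L$ to $h(u,g_u\cdot y)$. This is a forest, as the vertices of $L$ have degree one. For every rectangle in $\cR$, condition 3 gives an $i$ with $g_{u_i}\cdot y=1-a_i$, and the edge at $u_i$ then ends in $B$. So $\tw^+(f)\le1$.

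\medskip
\emph{Every $y$ is bad.} Now condition 3 always holds. Suppose that $G$ supports $f$ and $\tw(G)+1\le\varepsilon_0\rho$, where
\[
300\,\varepsilon_0=\min\left(\frac1{10},\ \frac{c}{8(\Delta+1)}\right).
\]
Apply Lemma~\ref{lem:sep} with parameter 100 to each $X\in\{R,Z,Z'\}$, and let $S$ be the union of the three sets obtained. Then $|S|\le300\varepsilon_0\rho$. Color each component of $G-S$ red or blue, independently and uniformly at random. The number of red vertices in $X$ has mean $|X\setminus S|/2\ge0.45|X|$ and variance at most $|X|^2/400$. By Chebyshev's inequality it differs from its mean by $|X|/5$ or more with probability at most $1/16$. So there is a coloring in which each color occupies at least a quarter of each of $R$, $Z$ and $Z'$. No edge of $G$ joins a red and a blue vertex.

At least $c\rho/4$ edges of the expander leave the smaller color class of $R$. At most $\Delta|S|$ of them have an endpoint in $S$, and at most $|S|$ of them belong to $S$ as elements of $L$. So at least $c\rho/8$ elements of $L\setminus S$ have one red and one blue endpoint. By symmetry we may assume that at least half of these elements are red. Greedily choose among the red ones a matching of the expander of size at least $c\rho/(32\Delta)$.

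By (\ref{eq:span}) the matching contains $u_1,\dots,u_t$ with linearly independent vectors. Choose $a_i$ so that $h(u_i,a_i)$ is the red endpoint of $u_i$. This gives a rectangle $(A,B)\in\cR$ with $A$ red and $B$ blue. A red $z\in Z$ and a blue $z'\in Z'$ now contradict part \emph{b)} of Proposition~\ref{prop:real}. Therefore $\tw(f)>\varepsilon_0\rho-1\ge\varepsilon n$ for a suitable constant $\varepsilon>0$.
\end{proof}

\section{Minimizing Tree-Width from the Truth Table}\label{sec:table}

In this section the input is the list of all $N=2^n$ values of $f$. We first give an algorithm, and then a reduction showing what a substantially faster one would imply.

\subsection{An Approximation Scheme}

\begin{theorem}\label{thm:alg}
Given the truth table of $f$ and $0<\varepsilon\le1/2$, a representation of tree-width at most $\tw(f)+\varepsilon n$ can be found in time $N^{O(\log(1/\varepsilon))}$. A representation of tree-width $\tw(f)$ can be found in time $N^{O(\log\log N)}$. The same holds for positive representations of monotone functions, with $\tw^+$ in place of $\tw$.
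\end{theorem}
\begin{proof}
Let $g=1+\lfloor\varepsilon n/2\rfloor$. Enumerate all rooted trees with at most $3n/g$ nodes, labeled by sets of variables so that adjacent labels have a symmetric difference of size at most $4g$. There are $2^{O(n)}$ choices for the tree and the label of the root. A symmetric difference is a union of four sets of size at most $g$, so each further label has at most $(en/g)^{4g}$ choices. The number of candidates is thus at most
\[
2^{O(n)}(en/g)^{12n}=N^{O(\log(1/\varepsilon))}.
\]
Keep the candidates in which the labels containing each variable form a nonempty subtree. For each of them solve (\ref{eq:lp}) in time polynomial in $N$, allowing the terms contained in a label. Output a solution for a feasible candidate whose largest label is smallest.

Apply Lemma~\ref{lem:coarse} to the interaction graph of an optimal representation. Every term is a clique and so lies in a bag. Hence some feasible candidate has width at most $\tw(f)+2g-2\le\tw(f)+\varepsilon n$. Taking $\varepsilon=1/(2n)$ gives the exact algorithm. For positive representations add the sign constraints.
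\end{proof}

In particular, the truth table problem is not NP-hard unless NP has quasi-polynomial time algorithms.

\subsection{A Reduction from Satisfiability}

\begin{theorem}\label{thm:sat}
For every $\gamma>0$ there are a $\beta>0$ and a deterministic algorithm with the following property. Its input is a CNF $\varphi$ with $m$ variables, $m$ sufficiently large, and at most $m^{3/2}$ clauses, each of at most $m^\beta$ literals. In time $2^{O(m/\log m)}$ it outputs the truth table of a monotone function $f$ of $n=O(m/\log m)$ variables such that

a) if $\varphi$ is satisfiable then $\tw^+(f)\le1$,

b) if $\varphi$ is unsatisfiable then $\tw(f)>n^{1-\gamma}$.
\end{theorem}
\begin{proof}
Three issues have to be dealt with.
\begin{enumerate}
\item Each variable of $f$ has to account for $\Omega(\log m)$ variables of $\varphi$. As in~\cite{LMS,Ila20}, this is done by a choice among polynomially many alternatives, here the choice of a neighbor in a forest.
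\item A graph of small tree-width may choose several neighbors for a vertex. We arrange that this happens for only a small fraction of the vertices.
\item These vertices act as erasures. They are corrected by a Reed--Muller code of constant rate, decoded along lines as in~\cite{BFLS}.
\end{enumerate}

\emph{The code.} Let $d>412/\gamma$ be a sufficiently large integer constant, and let $\beta=1/(2d)$. Let $q$ be the least power of 2 with $\lfloor q/(2d)\rfloor^d\log q\ge m$. Put
\[
L=\F_q^d,\qquad s=q^d,\qquad g=q^{d-404},
\]
and let $R$ be a set of size $\lceil s/100\rceil$. Then $s=\Theta(m/\log m)$, and clauses have at most $q$ literals. We may assume that no clause is empty or repeats a variable.

Fix $H\subseteq\F_q$ of size $\lfloor q/(2d)\rfloor$, and view field elements as strings of $\log q$ bits. Assign to the variables $y_i$ of $\varphi$ distinct pairs consisting of a point $o_i\in H^d$ and a bit position. By interpolation, every truth assignment is encoded by a polynomial map $L\to\F_q$ of total degree less than $q/2$, whose value at $o_i$ has $y_i$ in the assigned position.

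For $o\in L$, an \emph{$o$-line} is a line through $o$ with $o$ removed. The $o$-lines and $\{o\}$ partition $L$, and we call the parts \emph{$o$-classes}. A \emph{decoding set} for $y_i$ consists of $q/2$ points on an $o_i$-line. Values on a decoding set are interpolated by a unique polynomial of degree less than $q/2$ on the line. The assigned bit of its value at $o_i$ is the bit \emph{read} from the set. If the values come from the encoding of a truth assignment then this bit is $y_i$.

\medskip
\emph{The choice of neighbors.} The value $a$ at a point $v$ will be expressed by an edge from $v$ to $h(v,a)\in R$. For $o\in L$ and $P\subseteq L\cup R$, let $c_o(P)$ be the number of pairs $(v,a)\in L\times\F_q$ such that the $o$-class of $v$ meets $P$ and $h(v,a)\in P$.

\begin{lemma}\label{lem:hash}
In time $2^{O(s)}$ one can find a map $h:L\times\F_q\to R$ such that every $r\in R$ has at most $q^2$ preimages, and
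\[
c_o(P)\le1.01\,|P|+0.01\,g\qquad\text{for all $o\in L$ and all $P$ with $|P|\le3g$.}
\]
\end{lemma}
\begin{proof}
It is enough to find $h$ for which
\[
\Phi=\sum_{o\in L}\ \sum_{|P|\le3g}q^{\,400c_o(P)-404|P|-4g}\ +\ \sum_{r\in R}2^{\,|h^{-1}(r)|-q^2}\ \le\ 1.
\]
Choose $h$ uniformly at random. A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb{E}\,\lambda^Y\le e^{\lambda\mu}$ for $\lambda\ge1$. The variable $c_o(P)$ is binomial, with at most $3gq^2$ trials and success probability at most $300q^{-404}$. Hence $\mathbb{E}\,q^{400c_o(P)}\le e^{900g/q^2}\le e^g$. As $|L\cup R|\le 2s$, the first part of $\Phi$ has expectation at most
\[
s\,e^gq^{-4g}\,(1+q^{-404})^{2s}\le s\,e^{3g}q^{-4g}.
\]
The second part has expectation at most $s\,e^{200q}2^{-q^2}$. Both bounds tend to 0, so $\mathbb{E}\,\Phi\le1$ for large $m$.

Now fix the values of $h$ one at a time without increasing the conditional expectation of $\Phi$. There are $2^{O(s)}$ summands. Each is a product of independent factors, so its conditional expectation can be computed exactly in polynomial time.
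\end{proof}

\emph{The rectangles.} A map $\pi:A\to\F_q$ is \emph{forbidden} if, for some clause, $A$ is the union of one decoding set for each variable of the clause, and the bits read from these sets under $\pi$ falsify the clause. Let $\cR$ consist of the rectangles
\begin{align}
&\big(\{v\},\ \{h(v,a):a\in\F_q\}\big) &&\text{for } v\in L,\label{eq:r1}\\
&\big(A,\ \{h(v,a):v\in A,\ a\ne\pi(v)\}\big) &&\text{for forbidden } \pi:A\to\F_q.\label{eq:r2}
\end{align}
All their sides have at most $b=q^3$ elements.

A rectangle is generated by guessing its data, one lookup in the table of clauses, at most $q^3$ lookups in the table of $h$, and a circuit of size $(q\log s)^{O(1)}$. By Lemma~\ref{lem:lin} the number of auxiliary variables needed is
\[
O\big(m^{3/4}q\log m+q^3\sqrt{sq}\,\log s\big)+(q\log s)^{O(1)}.
\]
The last exponent does not depend on $d$, so this is $O(s)$ for large enough $d$. Let $f$ be given by Proposition~\ref{prop:real} with $I=\{1,\dots,b\}$. It has $n=\Theta(s)$ variables, and its truth table is computed in time $2^{O(s)}$.

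\medskip
\emph{Part a).} Let $\alpha:L\to\F_q$ encode a satisfying assignment, and join each $v\in L$ to $h(v,\alpha(v))$. This forest hits the rectangles (\ref{eq:r1}). Every forbidden map differs from $\alpha$ at some point of its domain, so the forest also hits the rectangles (\ref{eq:r2}). Hence $\tw^+(f)\le1$.

\medskip
\emph{Part b).} Suppose that $\varphi$ is unsatisfiable, and that $F$ is a hitting graph with $\tw(F)+1\le g/100$. By (\ref{eq:r1}) we can choose $\alpha:L\to\F_q$ so that every $v$ is adjacent to $h(v,\alpha(v))$ in $F$. Call $(u,v)\in L\times L$ a \emph{clash} if $u$ is adjacent to $h(v,a)$ for some $a\ne\alpha(v)$. The case $u=v$ is allowed. The graph $F$ has at most $sg$ edges, so by the bound on preimages there are at most $sgq^2$ clashes.

We first bound the clashes inside classes. Fix $o\in L$, and call $(v,a)$ \emph{marked} if $h(v,a)$ is adjacent to a point of the $o$-class of $v$. Apply Lemma~\ref{lem:coarse} to $F$, which has at most $1.02s$ vertices. We get bags $P_1,\dots,P_\ell$ of size at most $3g$, with
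\[
g\ell\le3s,\qquad \sum_i|P_i|\le1.02s+0.01g\ell\le1.05s .
\]
Every edge of $F$ lies in a bag, so every marked pair is counted by some $c_o(P_i)$. By Lemma~\ref{lem:hash} the number of marked pairs is at most $1.01\cdot1.05s+0.03s\le1.1s$. The $s$ pairs $(v,\alpha(v))$ are marked. Hence the set $E_o$ of points $v$ occurring in any other marked pair has size at most $s/10$. There is no clash $(u,v)$ within a subset of an $o$-line which avoids $E_o$.

There are at least $q^{d-1}$ different $o$-lines, and at most $q^{d-1}/5$ of them contain $q/2$ or more points of $E_o$. Each of the others contains $q/2$ points outside $E_o$. So each variable $y_i$ has at least $4q^{d-1}/5$ pairwise disjoint decoding sets containing no clash. Give $y_i$ a value read under $\alpha$ from at least half of these sets, and let $\mathcal Q_i$ be the family of those giving this value.

The resulting truth assignment falsifies some clause. For each variable $y_i$ of this clause choose $Q_i\in\mathcal Q_i$, independently and uniformly at random. A given point lies in $Q_i$ with probability at most $5q/(2s)$. So the expected number of clashes $(u,v)$ with $u\in Q_i$, $v\in Q_{i'}$ and $i\ne i'$ is at most
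\[
q^2\cdot sgq^2\cdot\left(\frac{5q}{2s}\right)^2<7q^{-398}<1 .
\]
For some choice, therefore, $A=\bigcup_iQ_i$ contains no clash at all. But the restriction of $\alpha$ to $A$ is forbidden, and an edge of $F$ hitting its rectangle (\ref{eq:r2}) gives a clash in $A$. This is a contradiction.

Thus every hitting graph has tree-width more than $g/100-1$. By Corollary~\ref{cor:hit},
\[
\tw(f)\ \ge\ \frac{g/100-1}{49q^6}\ \ge\ q^{d-411}\ >\ n^{1-\gamma}
\]
for large $m$, as $n=O(q^d)$ and $\gamma d>412$.
\end{proof}

\begin{corollary}
Fix $\gamma>0$. If $\tw(f)\le1$ can be distinguished from $\tw(f)>n^{1-\gamma}$ in time polynomial in $N$, then satisfiability of the formulas in Theorem~\ref{thm:sat} can be decided in time $2^{O(m/\log m)}$. If the two cases can be distinguished in time $N^{o(\log\log N)}$, then it can be decided in time $2^{o(m)}$.
\end{corollary}

We have not derived a superpolynomial lower bound for the truth table problem from the weaker hypotheses of~\cite{SH}, and it would be interesting to do so. Two questions also remain about Theorem~\ref{thm:sigma}. One is whether $\varepsilon$ can be taken arbitrarily close to 1. The other is the complexity of minimization when the input polynomial itself has bounded tree-width.

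\end{document}
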